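\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\xh}{\widehat{\ve{x}}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the Accuracy Attainable by Motzkin's Method for Inconsistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motzkin's method repeatedly projects onto the most violated equation of a linear system. On inconsistent systems it is initially accelerated and then stalls at a convergence horizon. The horizon of randomized Kaczmarz (RK) can be removed by averaging or by shrinking the step-size. We prove that doing the same under greedy selection takes polynomially more iterations. Our model is an $m\times n$ system with normalized Gaussian rows, Gaussian noise and a Gaussian solution, where $m/n$ exceeds every power of $\log m$ and $\log m\le n^{1/5}$. RK with scheduled step-sizes attains the least squares error, up to a constant, in $m$ iterations. No function of the iterates of Motzkin's method and the equations it selects does so in fewer than $n(m/n)^{4/3-o(1)}$ iterations. Among all methods that read the system only through the most violated equation at the current iterate, the best squared error averaged over $K=n(m/n)^\kappa$ iterates, $0<\kappa\le2$, is of order $n\sqrt{n/K}$ up to logarithms. When also $n=m^{o(1)}$, we find the exact exponent in the tradeoff between the horizon of such a method, its number of iterations, and the accuracy of its output.
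\end{abstract}

\maketitle

\section{Introduction}
Let $A\in\R^{m\times n}$, with $m\gg n$, have rows $\ve{a}_i^T$ of unit Euclidean norm. Suppose that we wish to recover $\ve{x}$ from the noisy right hand side $\ve{b}=A\ve{x}+\ve{e}$. Kaczmarz methods choose one equation $i$ in each iteration and update
\begin{equation}\label{update}
\ve{x}_{k+1}=\ve{x}_k+\omega_k(b_i-\ve{a}_i^T\ve{x}_k)\ve{a}_i,
\end{equation}
where the step-size $\omega_k=1$ gives an orthogonal projection. The randomized Kaczmarz method (RK) of Strohmer and Vershynin \cite{SV} chooses $i$ at random. Motzkin's method \cite{Agmon,MS} chooses the equation with the largest residual, and the methods of \cite{SKM} interpolate between the two.

With noise, RK converges only up to a horizon \cite{Needell}. Haddock and Needell \cite{HN} gave a corresponding analysis of Motzkin's method. They showed that it is accelerated, according to the dynamic range of the residual, until $\|A\ve{x}_k-\ve{b}\|_\infty\le4\|\ve{e}\|_\infty$. At that point
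\begin{equation}\label{hn}
\|\ve{x}_k-\ve{x}\|^2\le25m\,\sigma_{\min}^{-2}(A)\|\ve{e}\|_\infty^2,
\end{equation}
and they suggest switching to RK. In their experiments, remaining greedy costs much accuracy when the noise is sparse and little when it is Gaussian. The rate of greedy selection on consistent systems was studied further in \cite{HM,RN}.

For RK the horizon is no longer an obstacle. The squared error can be made to decay like $1/k$ by decreasing the step-size, as shown by Marshall and Mickelin \cite{MM}, or by averaging the iterates, as shown by Epperly, Goldshlager and Webber \cite{EGW}. Averaging has also been applied to quantile methods \cite{SR}. The closest lower bound that we know is \cite[Proposition 1]{EGW}, which shows that the order $1/k$ is optimal in the worst case for all row-access methods. That bound counts the rows read, so it does not distinguish one selection rule from another.

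We ask how far \eqref{hn} can be improved in the same way if the greedy rule is kept. To cover all such improvements at once, we call any instance of Algorithm \ref{alg} a \emph{greedy method}. This includes Motzkin's method with adaptive step-sizes, momentum, projections onto several earlier equations, and any averaging or extrapolation. It also allows the output to be a regression on all selected equations. All rules are measurable and defined for every history, and ties go to the smallest index.

\begin{algorithm}
\caption{Greedy method}\label{alg}
\begin{algorithmic}[1]
\State Draw a random seed, independently of the system.
\For{$k=0,1,\dots,K-1$}
\State Choose $\ve{x}_k$ as a function of the seed and the equations received so far.
\State Receive $(i,\ve{a}_i,b_i)$ for the index $i$ maximizing $|\ve{a}_i^T\ve{x}_k-b_i|$.
\EndFor
\State \textbf{return} $\xh$, a function of the seed and the sequence of equations received.
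\end{algorithmic}
\end{algorithm}

\subsection{Contribution}
Throughout, the rows are uniform on the unit sphere (that is, normalized Gaussian), $\ve{e}\sim\mathcal N(0,I_m)$ and $\ve{x}\sim\mathcal N(0,I_n)$, all independent. A lower bound on average over $\ve{x}$ is also a lower bound for the worst $\ve{x}$. We write $N=m/n$, $L=\log N$ and $\ell=\log m$. Asymptotic statements refer to the regime
\begin{equation}\label{regime}
n\to\infty,\qquad \ell\le n^{1/5},\qquad \log\ell=o(L),
\end{equation}
which contains $m\approx n^{1+c}$ for every fixed $c>0$.

Our benchmark is one pass of RK from $\ve{x}_0=\ve{0}$ with the schedule of \cite{MM}. If $h_k=\E\|\ve{x}_k-\ve{x}\|^2$ and $\omega_k=h_k/(n+h_k)$, then $h_{k+1}=h_k-h_k^2/(n^2+nh_k)$. Hence
\begin{equation}\label{rk}
\E\|\ve{x}_k-\ve{x}\|^2\le\frac{2n^2}{2n+k},\qquad k\le m.
\end{equation}
So $m$ iterations give error $O(n^2/m)$. This is the order of the error of the least squares solution, and we call it \emph{least squares accuracy}. We prove three results.

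First, for each fixed $\kappa<4/3$, every estimate formed from $nN^\kappa$ iterations of Motzkin's method misses least squares accuracy by a power of $N$ (Theorem \ref{thm:motzkin}). With a constant step-size $\omega$, the exponent $4/3$ becomes $4/(\omega(4-\omega))$, which grows without bound under underrelaxation.

Second, the iterates of a greedy method cannot converge as in \eqref{rk}. For $K\approx nN^\kappa$ with $0<\kappa\le2$, their best possible average squared error is $n\sqrt{n/K}$ up to logarithms (Theorem \ref{thm:iterates}).

Third, suppose that also $n=m^{o(1)}$. We determine the exact exponent of the best output error of a greedy method that runs for $m^\kappa$ iterations and has horizon $\rho\sqrt n$ (Theorem \ref{thm:tradeoff}). Least squares accuracy, up to a factor $m^{o(1)}$, takes $m^{1+1/\rho^2+o(1)}$ iterations. Thus a smaller horizon makes an accurate output more expensive.

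The cause is the same in all three cases. Near the solution, an equation is unlikely to be the most violated unless its own noise is large, so the method keeps returning to a small part of the system. Our bounds concern methods that use only the selected equations. They do not apply to methods that also use the rest of the residual vector.

\section{Attainable Accuracy of Greedy Selection}

Let $S$ be the set of distinct equations that a greedy method selects. The method learns more than these equations, since each iteration also bounds the residuals of all the others. Our first lemma shows that $|S|$ nevertheless controls the accuracy. The proof combines the van Trees inequality \cite{GL} with an adaptive version of the hazard rate identity of Efron and Johnstone \cite{EJ}. We derive both in the form needed.

\begin{lemma}\label{lem:info}
Let $m\ge4$. If a greedy method satisfies $\E|S|\le s\le m$, then
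$$\E\|\xh-\ve{x}\|^2\ge\frac{n^2}{n+24s\log(\mathrm{e}m/s)}.$$
\end{lemma}

\begin{proof}
Put $\ve{f}_i=e_i\ve{a}_i$ and $\ve{f}=\sum_i\ve{f}_i$. Let $\cG_k$ be generated by $\ve{x}$, the seed and the first $k$ responses, and let $\ve{y}_k=\E[\ve{f}\mid\cG_k]$. This is a martingale with $\ve{y}_0=\ve{0}$.

We may assume that $\xh$ has a finite second moment. Given $A$, $\ve{b}$ and the seed, $\ve{x}$ is Gaussian with covariance $H^{-1}$, where $H=I+A^TA$. Moreover, $\ve{x}-\ve{f}=H(\ve{x}-\E[\ve{x}\mid A,\ve{b}])$. Hence $\E\langle\ve{x}-\xh,\ve{x}-\ve{f}\rangle=n$. Since $\ve{x}-\xh$ is $\cG_K$-measurable, we may replace $\ve{f}$ by $\ve{y}_K$ here. The Cauchy--Schwarz inequality and $\E[\ve{y}_K\mid\ve{x}]=\ve{0}$ then give
\begin{equation}\label{vt}
n^2\le\E\|\xh-\ve{x}\|^2\,\bigl(n+\E\|\ve{y}_K\|^2\bigr).
\end{equation}

We next compute the increments of the martingale. By induction on $k$, given $\cG_k$ the $M$ equations not yet selected are independent with a common law $\nu_k$. This is their original law given $\ve{x}$, conditioned on having a smaller residual than the selected equation at each earlier iterate. If $M=0$ there is no increment, so let $M\ge1$.

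Under $\nu_k$ the absolute residual at $\ve{x}_k$ has no atoms. Let $U$ be its upper quantile, so that $U$ is uniform on $[0,1]$ and large residuals have small $U$. There is a $\cG_k$-measurable $t_0$ such that the next response is a new equation exactly when the least of the $M$ values of $U$ is below $t_0$. In that case the least value has density $M(1-t)^{M-1}$ on $[0,t_0]$, and given its value $t$ the other $M-1$ equations are conditioned on $U>t$. Otherwise all $M$ are conditioned on $U>t_0$.

For an equation with law $\nu_k$, let $\ve{h}(t)$ and $V(t)$ be the mean and total variance of its vector $\ve{f}_i$ given $U>t$. Differentiating
$$(1-t)V(t)=\E\bigl[\|\ve{f}_i\|^2 1_{U>t}\bigr]-\frac{\|\E[\ve{f}_i1_{U>t}]\|^2}{1-t}$$
gives the derivative $-w(t)$ almost everywhere, where $w(t)=\E[\|\ve{f}_i-\ve{h}(t)\|^2\mid U=t]$. Thus $\Phi(t)=M(1-t)^MV(t)$ satisfies
$$-\Phi'(t)=M(1-t)^{M-1}\bigl((M-1)V(t)+w(t)\bigr).$$
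The conditional variance of $\ve{f}$ given $\cG_k$ is $\Phi(0)$. The expected conditional variance after the next response is $\Phi(t_0)+\int_0^{t_0}M(1-t)^{M-1}(M-1)V(t)\,dt$. Their difference is
\begin{equation}\label{incr}
\E\bigl[\|\ve{y}_{k+1}-\ve{y}_k\|^2\mid\cG_k\bigr]=\int_0^{t_0}M(1-t)^{M-1}w(t)\,dt
=\E\bigl[1_{\mathrm{new}}\|\ve{f}_i-\ve{h}_{k+1}\|^2\mid\cG_k\bigr],
\end{equation}
where $i$ is the new equation and $\ve{h}_{k+1}$ is the mean under $\nu_{k+1}$.

Let $T$ be the first time at which at least $m/2$ distinct equations have been selected. If $k<T$, at least $m/4$ equations remain unselected after the next response. Jensen's inequality therefore gives $\|\ve{h}_{k+1}\|^2\le\frac4m\E[\|\ve{e}\|^2\mid\cG_{k+1}]$. Summing \eqref{incr}, we obtain
$$\E\|\ve{y}_{K\wedge T}\|^2\le2\,\E\sum_{i\in S}e_i^2+\frac8m\E\bigl[|S|\,\|\ve{e}\|^2\bigr].$$
The conditional variance of $\ve{f}$ given $\cG_T$ is at most $\E[\|\ve{e}\|^2\mid\cG_T]$, so
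$$\E\|\ve{y}_K-\ve{y}_{K\wedge T}\|^2\le\E\bigl[1_{|S|\ge m/2}\|\ve{e}\|^2\bigr]\le\frac2m\E\bigl[|S|\,\|\ve{e}\|^2\bigr].$$
For $\lambda\ge0$, both $\sum_{i\in S}e_i^2$ and $|S|\|\ve{e}\|^2/m$ are at most $\lambda|S|+\sum_{i=1}^m(e_i^2-\lambda)_+$. Also $\E(e_i^2-\lambda)_+\le2\exp(-\lambda/2)$. Choosing $\lambda=2\log(m/s)$ yields $\E\|\ve{y}_K\|^2\le24s\log(\mathrm{e}m/s)$, and \eqref{vt} completes the proof.
\end{proof}

We will use the lemma in the following form. If $L\ge1$, then
\begin{equation}\label{info}
\E\|\xh-\ve{x}\|^2\ge\frac{n^2}{50sL}\qquad\text{whenever }s\ge\max\{n,\E|S|\}.
\end{equation}

\subsection{The equations selected in a Gaussian system}
From now on we assume \eqref{regime} and take $n$ large. The parameters $\kappa,\rho,\omega,\varepsilon$ in our theorems are fixed, and the positive constants $c,C$ may depend on them. We call an event \emph{likely} if it fails with probability $O(m^{-\kappa-20})$. We often use the standard bound $\PP(\sqrt n|\ve{a}_i^T\ve{u}|\ge t)\le2\exp(-t^2/2)$ for a unit vector $\ve{u}$.

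Write $r(\ve{y})=\|A\ve{y}-\ve{b}\|_\infty$ and $\Lambda=(1-L^{-1/4})^2L$. The next lemma gives the residual that an equation must exceed in order to be selected. It holds at all points simultaneously, so it needs no independence between the iterates and the rows.

\begin{lemma}\label{lem:res}
The following events are likely, also when one given equation is deleted:
\begin{align*}
&\text{(i)}\quad r(\ve{y})^2\ge2\Lambda\bigl(1+\|\ve{y}-\ve{x}\|^2/n\bigr)\text{ for all }\ve{y}\in\R^n,\\
&\text{(ii)}\quad\min_{\ve{y}}r(\ve{y})\le\sqrt{2L}+C.
\end{align*}
\end{lemma}

\begin{proof}
Write a row as $\ve{a}=\ve{g}/\|\ve{g}\|$ with $\ve{g}$ standard Gaussian, and let $e$ be its noise. Put $\delta=L^{-1/4}$. Fix $\ve{z}\in\R^n$, let $v=\|\ve{z}\|^2/n$, and let $\ve{u}$ be a unit vector with $\ve{z}=\|\ve{z}\|\ve{u}$. The two inequalities
$$\ve{g}^T\ve{u}\ge(1-\delta/2)\sqrt{2Lv/(1+v)},\qquad-e\ge(1-\delta/2)\sqrt{2L/(1+v)}$$
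hold together with probability at least $cL^{-1}N^{-(1-\delta/2)^2}\ge2L^2/N$. The inequality $\|\ve{g}\|\le\sqrt n/(1-\delta/2)$ fails with probability at most $\exp(-c\delta^2n)=o(1/N)$. When all three hold, $\ve{a}^T\ve{z}-e\ge\sqrt{2\Lambda(1+v)}$. So this half-space of pairs $(\ve{a},e)$ has measure greater than $p=L^2/N$.

The $\varepsilon$-net theorem \cite{BEHW} states that, for a class of VC dimension $d$, a sample of $m\ge\max\{d,8/p\}$ independent points misses some member of measure greater than $p$ with probability at most $2(2\mathrm{e}m/d)^d2^{-pm/2}$. Half-spaces in $\R^{n+1}$ have $d=n+2$, so this probability is at most $\exp(-n)$. This proves (i).

For (ii), linear programming duality gives
$$\min_{\ve{y}}r(\ve{y})=\max\{\ve{u}^T\ve{e}:A^T\ve{u}=\ve{0},\ \|\ve{u}\|_1\le1\}.$$
By the theorem of Kashin, Garnaev and Gluskin (see \cite[Chapters 9 and 10]{FR}), with probability at least $1-2\exp(-cn)$ every $\ve{u}$ in the kernel of an $n\times m$ Gaussian matrix satisfies $\|\ve{u}\|\le C\sqrt{L/n}\,\|\ve{u}\|_1$. It is likely that all Gaussian rows have norm between $\sqrt n/2$ and $2\sqrt n$, and then the inequality holds on $\ker A^T$ with a larger constant. Let $W^2=\sum_i(|e_i|-\sqrt{2L})_+^2$. Then $\E W^2\le n/L$, and $W$ is a $1$-Lipschitz function of $\ve{e}$. So $W\le2\sqrt{n/L}$ except with probability $\exp(-n/(2L))$. For feasible $\ve{u}$ we conclude that $\ve{u}^T\ve{e}\le\sqrt{2L}+\|\ve{u}\|W\le\sqrt{2L}+C$. Both arguments apply equally to $m-1$ equations.
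\end{proof}

We now bound the chance that an independent equation exceeds this level at any of $J$ points. The answer involves the function
\begin{equation}\label{alpha}
\alpha_\rho(\kappa)=\begin{cases}\kappa,&0\le\kappa\le\rho^2/(1+\rho^2),\\[2pt]1-\bigl(\sqrt{1+\rho^2}-\rho\sqrt\kappa\bigr)_+^2,&\kappa\ge\rho^2/(1+\rho^2).\end{cases}
\end{equation}
It is jointly continuous, nondecreasing in $\kappa$, and at most $2\rho\sqrt\kappa$. It equals $1$ exactly when $\kappa\ge1+\rho^{-2}$.

\begin{lemma}\label{lem:hit}
Let $\rho,\lambda>0$, and let $\ve{z}_1,\dots,\ve{z}_J$ be fixed vectors of norm at most $\rho\sqrt n$. Let $(\ve{a},e)$ be a random row and its noise. With $\chi=\log(2J)/\lambda$,
$$\PP\Bigl(|\ve{a}^T\ve{z}_j-e|^2\ge2\lambda(1+\|\ve{z}_j\|^2/n)\text{ for some }j\Bigr)\le(1+\lambda)\exp\bigl(-\lambda(1-\alpha_\rho(\chi))\bigr).$$
\end{lemma}

\begin{proof}
Let $Z$ be the maximum of $0$ and the numbers $\sqrt n|\ve{a}^T\ve{z}_j|/\|\ve{z}_j\|$ with $\ve{z}_j\neq\ve{0}$. Put $\xi=|e|/\sqrt{2\lambda}$ and $\zeta=Z/\sqrt{2\lambda}$. The variables $\lambda\xi^2$ and $\lambda(\zeta^2-\chi)_+$ are independent, and each is stochastically dominated by a standard exponential variable. Their sum is therefore at least $u$ with probability at most $(1+u)\exp(-u)$. It suffices to show that the event in the lemma implies
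\begin{equation}\label{cost}
\xi^2+(\zeta^2-\chi)_+\ge1-\alpha_\rho(\chi).
\end{equation}

On that event, $\xi\cos\psi+\zeta\sin\psi\ge1$ for $\psi=\arctan(\|\ve{z}_j\|/\sqrt n)\le\arctan\rho$. In particular $\xi^2+\zeta^2\ge1$, which proves \eqref{cost} when $\chi\le\rho^2/(1+\rho^2)$.

Otherwise $\sqrt\chi\ge\sin\psi$. We have $\xi^2\ge\Gamma(\zeta)$, where $\Gamma(u)=(1-u\sin\psi)_+^2/\cos^2\psi$. The function $\Gamma$ is nonincreasing, while $\Gamma(u)+u^2$ is convex with its minimum at $u=\sin\psi$. Hence the left side of \eqref{cost} is at least $\Gamma(\sqrt\chi)$. Finally, $(1-\sqrt\chi\sin\psi)/\cos\psi$ is nonincreasing in $\psi\in[0,\arctan\rho]$, and it equals $\sqrt{1+\rho^2}-\rho\sqrt\chi$ at the right endpoint.
\end{proof}

Deleting one equation at a time provides the independence that Lemma \ref{lem:hit} requires.

\begin{corollary}\label{cor:count}
Let $\rho>0$ be arbitrary, possibly depending on $n$. For any greedy method, let $F_\rho$ be the number of $k<K$ with $\|\ve{x}_k-\ve{x}\|>\rho\sqrt n$. Then
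$$\E|S|\le\E F_\rho+1+m(1+\Lambda)\exp\Bigl(-\Lambda+\Lambda\,\alpha_\rho\bigl(\log(2K)/\Lambda\bigr)\Bigr).$$
\end{corollary}

\begin{proof}
Fix $i$. Run the method with the same seed on the system without equation $i$, keeping the labels of the other equations. This run, together with $\ve{x}$, is independent of $(\ve{a}_i,e_i)$. The two runs have the same iterates up to and including the one at which $i$ is first selected.

Suppose that this iterate $\ve{y}$ lies within $\rho\sqrt n$ of $\ve{x}$, and that the smaller system satisfies Lemma \ref{lem:res}(i). Then $|\ve{a}_i^T(\ve{y}-\ve{x})-e_i|^2\ge2\Lambda(1+\|\ve{y}-\ve{x}\|^2/n)$. Apply Lemma \ref{lem:hit}, conditionally, to the at most $K$ iterates of the second run that lie in this ball, and sum over $i$. Failures of Lemma \ref{lem:res} contribute at most $1$ to the sum. At most $F_\rho$ equations are first selected outside the ball.
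\end{proof}

For Motzkin's method we can say more. Its iterates remain in a ball, and they move so slowly that $K$ of them count as only about $K/n$ points.

\begin{theorem}\label{thm:motzkin}
Assume \eqref{regime}. Fix $\kappa>0$ and $\omega\in(0,2)$, and define $\rho_\omega>0$ by $1+\rho_\omega^2=4/(2-\omega)^2$. Run Motzkin's method with step-size $\omega$ for $K\le nN^\kappa$ iterations, from a deterministic $\ve{x}_0$ with $\|\ve{x}_0\|\le m$. Then every estimate $\xh$ formed from the iterates and the selected equations satisfies
$$\E\|\xh-\ve{x}\|^2\ge nN^{-\alpha_{\rho_\omega}(\kappa)-o(1)},\qquad\text{and}\qquad\E|S|\le nN^{\alpha_{\rho_\omega}(\kappa)+o(1)}.$$
In particular, if $\kappa<4/(\omega(4-\omega))$, then the expected fraction of equations selected is at most $N^{-c}$, and $\E\|\xh-\ve{x}\|^2\ge N^c\,n^2/m$.
\end{theorem}

\begin{proof}
By \eqref{info} and continuity, it suffices to prove the bound on $\E|S|$ with any fixed $\rho>\rho_\omega$ in place of $\rho_\omega$. Expanding the square in \eqref{update}, as in \cite[Lemma 1]{HN}, gives for every $\ve{y}$
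\begin{equation}\label{fejer}
\|\ve{x}_{k+1}-\ve{y}\|^2-\|\ve{x}_k-\ve{y}\|^2\le-\omega\,r(\ve{x}_k)\bigl((2-\omega)r(\ve{x}_k)-2r(\ve{y})\bigr)\le\frac{\omega}{2-\omega}r(\ve{y})^2.
\end{equation}

We first confine the iterates. Suppose that both parts of Lemma \ref{lem:res} hold and that $\|\ve{x}\|\le n$, which is likely. Let $\ve{x}^*$ minimize $r$. The two parts together show that $\|\ve{x}^*-\ve{x}\|=o(\sqrt n)$. Put $d_k=\|\ve{x}_k-\ve{x}^*\|$ and fix $\rho_1\in(\rho_\omega,\rho)$.

If $d_k\ge\rho_1\sqrt n$, then $r(\ve{x}_k)^2\ge(2-o(1))L(1+d_k^2/n)$. Since $(2-\omega)\sqrt{1+\rho_1^2}>2$, it follows that $(2-\omega)r(\ve{x}_k)-2r(\ve{x}^*)\ge c\,r(\ve{x}_k)$. Then \eqref{fejer} gives $d_{k+1}^2\le(1-cL/n)d_k^2$. In any iteration, $d_k^2$ grows by at most $CL=o(n)$. As $d_0\le3m$, there is a deterministic $K_0\le Cn\ell$ such that
\begin{equation}\label{ball}
\|\ve{x}_k-\ve{x}\|\le\rho\sqrt n\qquad\text{for all }k\ge K_0.
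\end{equation}

Now fix $i$ and consider, as in Corollary \ref{cor:count}, the run without equation $i$. In the rest of the proof, $\ve{x}_k$ and $r$ refer to that run. Condition on $\ve{x}$ and the other equations, assuming the likely events above for the smaller system. Write $\ve{z}_k=\ve{x}_k-\ve{x}$. If the original run first selects $i$ at an iteration $k\in[K_0,K)$, then
\begin{equation}\label{beat}
|\ve{a}_i^T\ve{z}_k-e_i|\ge r(\ve{x}_k).
\end{equation}

By \eqref{ball} and a union bound, it is likely that the left side of \eqref{beat} is at most $B=C\sqrt\ell$ for all $k\in[K_0,K)$. So we need only consider those $k$ with $r(\ve{x}_k)\le B$, which we call \emph{low}. Cover the low times by disjoint intervals of $\lfloor n/\ell^2\rfloor$ consecutive times, each starting at a low time. By \eqref{regime}, there are at most $N^{\kappa+o(1)}$ intervals.

If $k$ lies in the interval starting at $j$, then \eqref{fejer} with $\ve{y}=\ve{x}_j$ gives $\|\ve{z}_k-\ve{z}_j\|^2\le C(k-j)B^2\le Cn/\ell$. It is therefore likely that $|\ve{a}_i^T(\ve{z}_k-\ve{z}_j)|\le C$ for all these pairs. In that case \eqref{beat} and Lemma \ref{lem:res}(i) imply
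$$|\ve{a}_i^T\ve{z}_j-e_i|\ge\sqrt{2\Lambda(1+\|\ve{z}_k\|^2/n)}-C\ge\sqrt{2\lambda(1+\|\ve{z}_j\|^2/n)}$$
for a deterministic $\lambda=(1-o(1))L$. Lemma \ref{lem:hit}, applied to the starting points of the intervals, bounds the probability of this by $N^{\alpha_\rho(\kappa)-1+o(1)}$. Summing over $i$ gives
$$\E|S|\le K_0+1+mN^{\alpha_\rho(\kappa)-1+o(1)}\le nN^{\alpha_\rho(\kappa)+o(1)}.$$
The last claim follows because $1+\rho_\omega^{-2}=4/(\omega(4-\omega))$.
\end{proof}

For exact projections we have $\rho_1^2=3$, in the notation of the theorem's statement. For $3/4\le\kappa\le4/3$ the error is then at least
$$\frac{n^2}{m}\,\Bigl(\frac mn\Bigr)^{(2-\sqrt{3\kappa})^2-o(1)}.$$
In particular, tail averaging cannot give Motzkin's method the rate \eqref{rk}, whatever burn-in time and weights are used.

\subsection{Optimal greedy methods}
We turn to arbitrary greedy methods, for which we obtain matching upper and lower bounds. The upper bounds rest on the fact that a distant random iterate selects a nearly uniform equation. We remove the remaining bias by the geometric resampling device of Neu and Bart\'ok \cite{NB}.

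Let $q=\lceil3\ell\rceil$. For a suitable constant $C_0$, the following event $\mathcal E$ is likely:
$$\max_{i\ne j}|\ve{a}_i^T\ve{a}_j|\le\mu:=C_0\sqrt{\ell/n},\qquad\max\{\|\ve{b}\|_\infty,\|\ve{e}\|_\infty\}\le C_0\sqrt\ell.$$

\begin{lemma}\label{lem:sample}
For each integer $1\le s\le m$ there is a greedy method that stops after at most $(q+1)s$ iterations and satisfies
$$\E\sum_k\|\ve{x}_k-\ve{x}\|^2\le Csn\ell^2,\qquad\E\|\xh-\ve{x}\|^2\le Cn^2/s.$$
If $n=m^{o(1)}$ and $s=\lceil n^3\ell^5\rceil$, then it is likely that $\|\xh-\ve{x}\|\le1$.
\end{lemma}

\begin{proof}
Let $G$ be standard normal, and define $t$ by $\PP(|G|\ge t)=p:=1/(6m)$. Then $t\sim\sqrt{2\ell}$. Put $R=8C_0\ell$.

One \emph{trial} proceeds as follows. Take the iterate $R\ve{g}$ with $\ve{g}\sim\mathcal N(0,I_n)$, and let $i$ be the response. If $|\ve{a}_i^T\ve{g}|<t$, set $\ve{v}=\ve{0}$. Otherwise, take further iterates $R\ve{g}'$, with independent Gaussian $\ve{g}'$ conditioned on $|\ve{a}_i^T\ve{g}'|\ge t$, until $i$ is returned again or $q$ of them have been used. With $Q$ the number used, set $\ve{v}=6nQb_i\ve{a}_i$. The output $\xh$ is the average of $\ve{v}$ over $s$ independent trials.

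Condition on a system in $\mathcal E$. Let $w_i$ be the probability that $R\ve{g}$ selects $i$, given $|\ve{a}_i^T\ve{g}|\ge t$. For $j\ne i$, write $\ve{a}_j^T\ve{g}=(\ve{a}_j^T\ve{a}_i)\ve{a}_i^T\ve{g}+W_j$. Here $W_j$ is centered Gaussian, has variance at most one, and is independent of $\ve{a}_i^T\ve{g}$. Equation $j$ can be preferred to $i$ only if
$$|W_j|\ge(1-\mu)t-2\|\ve{b}\|_\infty/R\ge t-1/t.$$
This has probability at most $3p$, because $\PP(|G|\ge t-1/t)/\PP(|G|\ge t)\to\mathrm{e}$. Hence $w_i\ge1/2$.

A trial reaches its second stage with index $i$ with probability $pw_i$. In that case $\E Q=(1-(1-w_i)^q)/w_i\le2$ and $\E Q^2\le6$. Therefore, conditionally on the system,
$$\Bigl\|\E\ve{v}-\frac nmA^T\ve{b}\Bigr\|\le n2^{-q}\|\ve{b}\|_\infty\le\frac{n\|\ve{b}\|_\infty}{m^2},\qquad\E\|\ve{v}\|^2\le36n^2\frac{\|\ve{b}\|^2}{m}.$$
Given $\ve{x}$, the vector $\frac nmA^T\ve{b}$ is an average of the independent vectors $nb_i\ve{a}_i$, each with mean $\ve{x}$. So $\E\|\frac nmA^T\ve{b}-\ve{x}\|^2\le2n^2/m$. The complement of $\mathcal E$ contributes negligibly, since always $\|\ve{v}\|\le6nq\|\ve{b}\|_\infty$. This proves the bound on the output error.

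A trial uses at most three iterates in expectation on $\mathcal E$, and never more than $q+1$. Each iterate has conditional second moment at most $2R^2n$ given the past. This proves the bound on the sum.

For the last claim, apply Hoeffding's inequality to each coordinate. On $\mathcal E$ we have $\|\ve{v}\|\le Cn\ell^{3/2}$. So it is likely that $\xh$ is within $Cn^{3/2}\ell^2/\sqrt s=o(1)$ of its conditional mean. Given $\ve{x}$ with $\|\ve{x}\|^2\le2n$, the coordinates of $nb_i\ve{a}_i$ are sub-Gaussian with parameter $O(n)$. So it is likely that $\|\frac nmA^T\ve{b}-\ve{x}\|\le Cn^{3/2}\sqrt{\ell/m}=o(1)$.
\end{proof}

Our next result concerns the iterates themselves. A greedy method must move away from the solution in order to see new equations, and this limits its rate. A similar conflict causes the square root regret of derivative-free stochastic optimization \cite{Shamir}.

\begin{theorem}\label{thm:iterates}
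Assume \eqref{regime}, fix $\kappa\in(0,2]$, and let $K=\lceil nN^\kappa\rceil$. Then
$$\frac{c}{\sqrt{\log m}}\;n\sqrt{\frac nK}\;\le\;\inf\;\frac1K\sum_{k=0}^{K-1}\E\|\ve{x}_k-\ve{x}\|^2\;\le\;C\log m\;\,n\sqrt{\frac nK},$$
where the infimum is over all greedy methods.
\end{theorem}

\begin{proof}
Let $\Delta$ be the average error of a given method. Put $\eta=\kappa/20$ and $\rho=\eta\sqrt{L/\ell}$. Markov's inequality gives $\E F_\rho\le K\Delta/(\rho^2n)$. Since $\log(2K)\le3\ell$,
$$\Lambda\,\alpha_\rho\bigl(\log(2K)/\Lambda\bigr)\le2\rho\sqrt{3\Lambda\ell}\le\kappa L/5.$$
Corollary \ref{cor:count} therefore yields
$$\E|S|\le nN^{\kappa/4}+\frac{K\Delta\ell}{\eta^2Ln}.$$
Each $\ve{x}_k$ is an admissible output of the same run. So \eqref{info} bounds $\Delta$ from below, with $s$ equal to the right side above. According to which of its two terms is larger,
$$\Delta\ge\frac{nN^{-\kappa/4}}{100L}\qquad\text{or}\qquad\Delta^2\ge\frac{\eta^2n^3}{100K\ell}.$$
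Either inequality implies the lower bound.

For the upper bound, run the method of Lemma \ref{lem:sample} with $s=\lceil\sqrt{nK}/\ell\rceil$. Here $s\le m$ and $(q+1)s\le K$. Take all remaining iterates equal to its output. The total error is at most $Csn\ell^2+CKn^2/s\le C\ell n\sqrt{nK}$.
\end{proof}

For $K\le m$, the corresponding average for RK is $O(n^2\log m/K)$, by \eqref{rk}. Taking $\kappa=1$ shows that no greedy method satisfies $\E\|\ve{x}_k-\ve{x}\|^2\le Cn(1+k/n)^{-\gamma}$ for all $k\le m$ with a fixed $\gamma>1/2$.

Finally, we prescribe the horizon and ask for the best output. We say that a greedy method, given for each $n$, \emph{has radius $\rho$} if $\E F_\rho\le m^{o(1)}$. That is, apart from a short initial phase or rare exceptions, its iterates are within $\rho\sqrt n$ of the solution.

\begin{theorem}\label{thm:tradeoff}
Assume \eqref{regime} and $n=m^{o(1)}$. Fix $\rho,\kappa>0$ and let $K=\lceil m^\kappa\rceil$. Every greedy method of radius $\rho$ satisfies
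$$\E\|\xh-\ve{x}\|^2\ge m^{-\alpha_\rho(\kappa)-o(1)}.$$
For every fixed $\varepsilon>0$, some greedy method of radius $\rho$ satisfies $\E\|\xh-\ve{x}\|^2\le m^{-\alpha_\rho(\kappa)+\varepsilon}$.
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_\rho(\kappa)>0$. Here $\Lambda\sim\ell$, so Corollary \ref{cor:count} gives $\E|S|\le m^{\alpha+o(1)}$. The lower bound follows from \eqref{info}.

For the upper bound, choose $\xi\in(\sqrt{1-\alpha},1)$ with $1-\xi^2>\alpha-\varepsilon$. Let $\bar\rho=\rho$ if $\kappa\ge\rho^2/(1+\rho^2)$, and $\bar\rho=\sqrt{\kappa/(1-\kappa)}<\rho$ otherwise. In both cases $\sqrt{1+\bar\rho^2}-\bar\rho\sqrt\kappa\le\sqrt{1-\alpha}$. So we can fix $\rho'\in(0,\rho)$ and $\kappa'\in(0,\kappa)$ with
\begin{equation}\label{choice}
\xi+\rho'\sqrt{\kappa'}>\sqrt{1+\rho'^2}.
\end{equation}
Put $\theta=\xi\sqrt{2\ell}$ and $\tau=\sqrt{2\ell(1+\rho'^2)}+2$.

\emph{The method.} First use Lemma \ref{lem:sample} to find, in $m^{o(1)}$ iterations, a point $\ve{y}$ for which $\|\ve{y}-\ve{x}\|\le1$ is likely. Then perform $\lfloor K/(2q)\rfloor$ rounds. Each round consists of $q$ iterations of Motzkin's method with $\omega=1$, started from $\ve{w}=\ve{y}+\rho'\ve{g}$ with a new $\ve{g}\sim\mathcal N(0,I_n)$. Any remaining iterates equal $\ve{y}$. Output a minimizer of
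$$\Psi(\ve{u})=\frac12\sum_{i\in S}\bigl(|\ve{a}_i^T\ve{u}-b_i|-\theta-1\bigr)_+^2$$
over the ball $\mathcal B=\{\ve{u}:\|\ve{u}-\ve{y}\|\le1\}$.

\emph{The radius.} Suppose that $\mathcal E$ holds and $\|\ve{y}-\ve{x}\|\le1$. In a given round it is likely that $r(\ve{w})\le C\sqrt\ell$. A projection sets the selected residual to zero and changes each other residual by at most $\mu$ times the largest one. Since $(1+\mu)^q\le2$, the largest residual stays $O(\sqrt\ell)$ during the round. So the iterate moves by $O(\ell^{3/2})=o(\sqrt n)$ in total. Apart from being set to zero when it is selected, each residual changes by at most $O(q\mu\sqrt\ell)=o(1)$ in total. As $\rho'<\rho$, it is likely that the whole round lies within $\rho\sqrt n$ of $\ve{x}$. Hence the method has radius $\rho$.

\emph{The equations selected.} With $G$ an independent standard normal variable, let
$$\Sigma=\sum_{j=1}^m\PP\bigl(\rho'|G|+|e_j|\ge\tau-2\mid e_j\bigr).$$
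This is a sum of independent variables in $[0,1]$, and $\E\Sigma\le2$. By Chernoff's inequality, $\Sigma\le q/4$ except with probability $(8\mathrm{e}/q)^{q/4}$, so this event is likely. Condition on the system and $\ve{y}$, assuming $\mathcal E$, $\|\ve{y}-\ve{x}\|\le1$ and $\Sigma\le q/4$. Fix $i$ with $|\ve{a}_i^T\ve{y}-b_i|\ge\theta$.

In one round, with probability $m^{-\kappa'-o(1)}$, the number $\ve{a}_i^T\ve{g}$ has the sign of $\ve{a}_i^T\ve{y}-b_i$ and absolute value in $[\sqrt{2\kappa'\ell},\sqrt{2\kappa'\ell}+1]$. Condition on such a value. By \eqref{choice}, the absolute residual of $i$ at $\ve{w}$ is at least $\tau+2$. For $j\ne i$ it is at most $|e_j|+2+\rho'|W_j|$, with $W_j$ as in Lemma \ref{lem:sample}. So the expected number of $j\ne i$ with absolute residual at least $\tau$ is at most $\Sigma$. Thus, with conditional probability at least $1/2$, there are fewer than $q$ such $j$ and $r(\ve{w})\le C\sqrt\ell$.

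In that case, until $i$ is selected, every selected equation has current absolute residual at least $\tau+1$. It has therefore not been selected earlier in the round, and its absolute residual at $\ve{w}$ was at least $\tau$. So $i$ is selected within the $q$ iterations. There are $m^{\kappa-o(1)}$ independent rounds and $\kappa'<\kappa$. It is therefore likely that $S$ contains every $i$ with $|\ve{a}_i^T\ve{y}-b_i|\ge\theta$.

\emph{The error.} On these likely events, $\ve{x}\in\mathcal B$, and the equations outside $S$ would contribute nothing to $\Psi$ on $\mathcal B$. So we may extend the sum defining $\Psi$ to all $i$. The terms with $|e_i|\ge\theta+4$ are quadratic throughout $\mathcal B$. Hence $\Psi$ is strongly convex on $\mathcal B$ with parameter
$$\lambda=\lambda_{\min}\Bigl(\sum_{|e_i|\ge\theta+4}\ve{a}_i\ve{a}_i^T\Bigr),$$
and $\|\xh-\ve{x}\|\le\|\nabla\Psi(\ve{x})\|/\lambda$.

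The matrix above is a sum of independent positive semidefinite matrices of norm at most one. Its mean is $\bar\lambda I$ with $\bar\lambda=m^{1-\xi^2-o(1)}$. The matrix Chernoff inequality \cite{Tropp} gives $\PP(\lambda\le\bar\lambda/2)\le n\exp(-\bar\lambda/8)$. For the sum over all $i$, the gradient at $\ve{x}$ has independent centered terms, so
$$\E\|\nabla\Psi(\ve{x})\|^2=m\,\E(|e_1|-\theta-1)_+^2\le Cm^{1-\xi^2}.$$
The likely events thus contribute at most $m^{-(1-\xi^2)+o(1)}$ to $\E\|\xh-\ve{x}\|^2$. Their complement contributes $O(m^{-2})$, by the Cauchy--Schwarz inequality and the bound $\|\xh\|\le1+6nq\|\ve{b}\|_\infty$. The choice of $\xi$ completes the proof.
\end{proof}

When $n=m^{o(1)}$, \eqref{ball} shows that Motzkin's method has radius $\rho$ for every $\rho>\rho_\omega$. The exponents in Theorem \ref{thm:motzkin} are then the best that can be deduced from this radius alone.

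\section{Conclusion}
On noisy Gaussian systems satisfying \eqref{regime}, the accelerated phase of Motzkin's method cannot be followed by the $1/k$ convergence available to RK unless the method uses more than the most violated equations. This holds for Gaussian noise, where the two horizons look similar in experiments. The switch to RK proposed in \cite{HN} therefore has a benefit that no change of step-size or post-processing can supply.

Theorems \ref{thm:iterates} and \ref{thm:tradeoff} are sharp for the class of greedy methods, up to logarithms and in the exponent respectively. We have not shown that the exponent $4/3$ is sharp for Motzkin's method itself, and we expect that it is not. A proof of \eqref{ball} for every $\rho>1$, which is the horizon of RK with exact projections, would raise the exponent to $2$ by the same argument. It would also be interesting to know how the tradeoff depends on the sample size in the methods of \cite{SKM}.

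\end{document}
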